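# Communication-Optimal Online Prediction via Lazily Aggregated Quantized Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A server must follow one of $n$ experts in each of $T$ rounds, but each loss vector is seen only by one of $M$ workers. Kanade, Liu and Radunović (2012) asked how regret trades against the number of messages in this *coordinator prediction* model, and suggested that forwarding a random sample of the losses is nearly optimal. This paper determines the tradeoff up to universal constants, for every $n$ and every $M\ge2$. The workers *quantize* and *lazily upload* their loss innovations. The server *probes* a little of what they withhold, and turns the replies into an exact sample from the Hedge distribution. We call the method **L**azily **A**ggregated **Q**uantized **H**edge (**LAQH**). The centralized regret $O(\sqrt{T\ln n})$ costs $\Theta(\min\{T,\sqrt{MT\ln n}\})$ messages against an oblivious adversary and $\Theta(\min\{T,M^{1/2}T^{3/4}\ln^{1/4}n\})$ against an adaptive one. It costs $\Theta(T)$ if the adversary can also react to the messages of the current round. The lower bounds hold for all protocols.

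## 1 Introduction

Many learning systems decide in one place and observe the outcomes in many others. The coordinator prediction model of [2] describes this situation with one server, $M\ge2$ workers and $n\ge2$ experts. Each round $t=1,\dots,T$ has four steps.

1. The adversary fixes a worker $m_t$ and a loss vector $\ell_t\in[0,1]^n$, and discloses neither.
2. The nodes may exchange messages.
3. The server picks an expert $I_t$.
4. Worker $m_t$ alone learns $\ell_t$, and the nodes may again exchange messages.

Every message travels between the server and one worker. With $L_t:=\sum_{s\le t}\ell_s$, the goal is a small expected regret

$$\mathbb E\Big[\sum_{t=1}^T\ell_{t,I_t}-\min_i L_{T,i}\Big].\tag{1}$$

A server that knows all past losses can draw $I_t$ from

$$\textbf{Hedge iteration}\qquad\qquad w_{t,i}\ \propto\ \exp(-\eta L_{t-1,i}).\tag{2}$$

For every loss sequence, these weights satisfy [4, Theorem 2.2]

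$$\sum_t\langle w_t,\ell_t\rangle-\min_iL_{T,i}\le\frac{\ln n}{\eta}+\frac{\eta T}{8}.\tag{3}$$

Keeping $L_t$ at the server takes $T$ messages. How many are really needed depends on what the adversary sees.

- An **oblivious** adversary fixes the whole input in advance.
- An **adaptive** adversary sees everything from earlier rounds, including messages and coin tosses.
- A **rushing** adversary is an adaptive one that performs step 1 after watching step 2.

Let $R_{\rm obl}(C)$, $R_{\rm ada}(C)$ and $R_{\rm rush}(C)$ be the minimax values of (1) over protocols that send at most $C$ messages in expectation against every adversary of the given class.

### 1.1 Prior art

**Distributed experts.** Kanade, Liu and Radunović [2] posed the problem of finding the tradeoff. Their protocol for this model is the label-efficient forecaster [3], which forwards each loss with probability $C/T$. Its regret is $O(T\sqrt{\ln n/C})$, so it reaches the centralized rate only when $C$ is of order $T$.

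They give two lower bounds as evidence that this is nearly optimal. Against an oblivious adversary, regret $O(\sqrt T)$ needs $\Omega(T^{1-\epsilon})$ messages if the server runs a perturbed leader on the latest reported sums. Against an adversary that reacts to the protocol, they state that regret $o(\sqrt{MT})$ needs $(1-o(1))T/M$ messages. Section 4 compares these statements with ours. They also study a second model, in which the workers predict, and we do not treat it here.

Jia et al. [8] and Woodruff and Zhou [9] count bits when every worker holds a share of every loss. At the centralized regret, their upper bounds also grow linearly in $T$, up to logarithmic factors.

**Lazy updates.** Against an oblivious adversary, an online learner can change its expert rarely [5, 6]. If the server runs the method of [5] and polls all workers at each change, it attains the centralized regret with $O(M\sqrt{T\ln n})$ messages. In distributed optimization, the LAQ method of Sun, Chen, Giannakis and Yang [1] keeps a stale aggregate at the server. Each worker quantizes its *innovation*, the part of its state that the server lacks, and skips the upload when this is small. Our protocols start from that mechanism.

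**Counting and exact sampling.** Huang, Yi and Zhang [7] showed that randomization reduces the factor $M$ to $\sqrt M$ in distributed counting. We use their balance between sampling and exact reports, and our hard instances are related to theirs. Sampling exactly from a function of an unknown mean is the Bernoulli factory problem [11, 12]. Dughmi et al. [10] solve it for exponential weights, with a number of samples polynomial in $n$ and the inverse temperature.

### 1.2 Our contributions

We prove that, for $\log_2n\le C\le T$,

$$R_{\rm obl}(C)\asymp\sqrt{T\ln n}+\min\Big\{T\sqrt{\tfrac{\ln n}{C}},\ \tfrac{\sqrt M\,T\ln n}{C}\Big\},\tag{4a}$$

$$R_{\rm ada}(C)\asymp\sqrt{T\ln n}+\min\Big\{T\sqrt{\tfrac{\ln n}{C}},\ \tfrac{M\,T^2\ln n}{C^2}\Big\},\tag{4b}$$

$$R_{\rm rush}(C)\asymp T\sqrt{\tfrac{\ln n}{C}}.\tag{4c}$$

Under LAQH the server never needs to learn $L_{t-1}$, yet $I_t$ has exactly the law (2). The main tool is an exact sampler for exponential weights. Its number of vector samples is drawn in advance and does not depend on $n$. The lower bounds hide rare periods of drift among periods in which the workers' losses cancel.

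**Notation.** The symbols $\asymp$ and $\gtrsim$ hide universal constants only. We write $\mathrm{sm}(z)_i:=e^{z_i}/\sum_je^{z_j}$ and $[k]:=\{1,\dots,k\}$. Inequalities and indicators $\mathbb 1[\cdot]$ act on vectors entrywise.

## 2 LAQH: Lazily aggregated quantized Hedge

LAQH has two stages. The first keeps the losses withheld from the server bounded. The second removes the bias that withholding them would cause.

### 2.1 Loss innovation-based quantization and aggregation

Fix an integer $h\ge1$. The server stores an aggregate $\hat L$. Worker $m$ stores a residual $e_m\in[0,h)^n$ and a buffer of recent loss vectors. All of these start at zero or empty. The worker's innovation $v_m$ is $e_m$ plus the sum of its buffer.

Each observed loss goes into the buffer. When the buffer holds $h$ vectors, the worker computes

$$b=\mathbb 1[v_m\ge h]\in\{0,1\}^n,\qquad e_m\leftarrow v_m-hb,\tag{5}$$

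and empties the buffer. If $b=0$, it skips the upload. Otherwise it sends $b$, and the server adds $hb$ to $\hat L$.

Since $v_m<2h$, the residual stays in $[0,h)^n$. There are at most $T/h$ uploads, and at the end of every round

$$L_t=\hat L+\sum_mv_m.\tag{6}$$

### 2.2 Loss innovation-based probing

Split $v_m$ over $2h$ *slots* with contents in $[0,1]^n$. The first $h$ slots each hold $e_m/h$. The others hold the buffered vectors in order of arrival, or zero if unused.

A *probe* consists of a uniform worker, a uniform slot of that worker, and a uniform threshold $U\in[0,1]$ that the worker draws privately. Its value is the bit vector $X=\mathbb 1[U<\text{content of the slot}]$.

Let $\mu_t$ be the mean of $X$ at the start of round $t$. By (6), $2Mh\mu_t=L_{t-1}-\hat L$. Thus (2) becomes

$$\textbf{LAQH iteration}\qquad w_t=\mathrm{sm}(z-\lambda\mu_t),\qquad z:=-\eta\hat L,\quad\lambda:=2\eta Mh.\tag{7}$$

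The server knows $z$ and $\lambda$, and it can obtain samples with mean $\mu_t$.

### 2.3 LAQH algorithm development

An adaptive adversary can exploit a probe it has seen, so against it we draw fresh probes in every round and keep $\lambda$ small. The following rejection sampler is the basic exponential race of [10], with a nonuniform proposal.

**Lemma 1.** *Suppose independent samples in $\{0,1\}^n$ with mean $\mu$ are available. Draw $I\sim\mathrm{sm}(z)$ and a Poisson$(\lambda)$ number of samples. Accept $I$ if all their $I$-th entries are zero, and otherwise start again. The accepted index has law $\mathrm{sm}(z-\lambda\mu)$, and at most $\lambda e^\lambda$ samples are used in expectation.*

Against an oblivious adversary, one set of *standing* probes can serve all rounds, and the best choice is $\lambda\asymp\sqrt M$. This calls for a different sampler. Let $N_0\ge1600\lambda^2$ be a positive multiple of 4, and define

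$$N_l:=2^lN_0,\qquad\varepsilon_l:=\frac{2^{-3l/2}}{100},\qquad p_0:=1-\varepsilon_0,\qquad p_l:=\varepsilon_{l-1}-\varepsilon_l\quad(l\ge1).$$

The $p_l$ sum to one. Given $N_l$ vectors in $[0,1]^n$, let $\bar X_S$ be the mean of those indexed by $S$. For $q\in\{1,2,4\}$, let $A_q$ be the average of $\mathrm{sm}(z-\lambda\bar X_S)$ over all $S$ of size $N_l/q$. Set

$$P_0:=(2-\varepsilon_0)A_1-A_2,\qquad P_l:=(2-\varepsilon_l)A_1-(3-\varepsilon_{l-1})A_2+A_4\quad(l\ge1).\tag{8}$$

**Lemma 2.** *For every $n$ and every $z\in\mathbb R^n$, the following hold.*

1. *$P_l/p_l$ is a probability vector, whatever the $N_l$ vectors are.*
2. *If the vectors are i.i.d. with mean $\mu$, then $\sum_{l\ge0}\mathbb EP_l=\mathrm{sm}(z-\lambda\mu)$.*
3. *$\sum_lp_lN_l\le1.1N_0$.*

The construction combines increasing lower approximations [11, 12], a random level [13] and a jackknife correction [14]. The correction makes $p_l$ decay faster than $1/N_l$, so the expected cost is finite. The dependence on $n$ disappears because we bound each coordinate's error relative to that coordinate.

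> **Algorithm 1: LAQH with standing probes**
> 1. Set $N_0=4M$. The server draws a level $l$ with probability $p_l$ and registers $N_l$ independent probes with their workers.
> 2. In each round, the server evaluates (8) on the current probe values and draws $I_t\sim P_l/p_l$.
> 3. Worker $m_t$ processes $\ell_t$ as in Section 2.1 and reports every probe whose value has changed.

> **Algorithm 2: LAQH with fresh probes**
> 1. In each round, the server draws $I_t$ by Lemma 1. Each sample is a fresh probe, which costs one request and a one-bit reply.
> 2. Worker $m_t$ processes $\ell_t$ as in Section 2.1.

Neither algorithm needs a global clock, shared randomness or broadcasts. Apart from indices, a message carries at most $n$ bits.

## 3 Regret and communication analysis

The first result says that LAQH reproduces Hedge.

**Theorem 1.**

*(a) Let $\eta\le1/(40\sqrt M\,h)$. On every fixed input, Algorithm 1 has $I_t\sim w_t$ in every round and sends at most $10T/h+9M$ messages in expectation.*

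*(b) Let $\eta\le1/(2Mh)$. Against every adaptive adversary, Algorithm 2 has $I_t\sim w_t$ conditionally on the past and on $\ell_t$. It sends at most $T/h+12\eta MhT$ messages in expectation.*

*In both cases the expected regret is at most $\ln n/\eta+\eta T/8$.*

The second result says that no protocol improves on the better of LAQH and the label-efficient forecaster by more than a constant factor.

**Theorem 2.** *For all $M\ge2$, $n\ge2$ and $\log_2n\le C\le T$, the relations (4a)–(4c) hold. The lower bounds hold even with a global clock, public coins and messages of unbounded length.*

The lower bounds rest on the following idea. Within a block of rounds, each of $k$ workers keeps seeing the same sign. Usually the signs cancel exactly, but occasionally their mean is about $\pm1/\sqrt k$. Telling these cases apart takes order $k$ messages.

An oblivious adversary plants a few drifting blocks at unknown times. An adaptive adversary can plant many, because it subtracts the part of the drift that earlier messages have exposed. The server then profits only from what it learns in the current round. A rushing adversary removes that profit as well.

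## 4 Comparisons and conclusions

Theorem 2 gives the following orders.

| Adversary | Messages needed for regret $O(\sqrt{T\ln n})$ | Budget up to which label-efficient forecasting is optimal |
|---|---|---|
| Oblivious | $\min\{T,\sqrt{MT\ln n}\}$ | $\min\{T,M\ln n\}$ |
| Adaptive | $\min\{T,M^{1/2}T^{3/4}\ln^{1/4}n\}$ | $\min\{T,(MT)^{2/3}\ln^{1/3}n\}$ |
| Rushing | $T$ | $T$ |

The first row shows that the $T^{1-\epsilon}$ bound of [2] does not extend beyond its restricted class of algorithms. The other two rows show that their $T/M$ bound depends on the timing within a round. It holds against a rushing adversary. For $T\gg M^6$, it cannot hold when the loss is fixed before step 2.

In summary, lazy quantized aggregation together with exact sampling gives the optimal tradeoff in the coordinator prediction model. Algorithm 1 has two limitations. Its guarantees are in expectation, as in the problem posed in [2], and evaluating (8) exactly takes exponential time. Algorithm 2 is efficient, and it inherits the high-probability regret bounds of Hedge because its conditional laws are exact.

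---

# Supplementary materials

## A Proof of Lemma 1

Given $I=i$, the number of samples with $i$-th entry one is Poisson$(\lambda\mu_i)$. A trial therefore accepts $i$ with probability $\mathrm{sm}(z)_ie^{-\lambda\mu_i}$, which gives the stated law. Each trial succeeds with probability at least $e^{-\lambda}$ and uses $\lambda$ samples on average. Wald's identity gives the bound on the cost. ∎

## B Proof of Lemma 2

**Part 2.** For $l\ge-1$, let $\pi_l$ be the expectation of $\mathrm{sm}(z-\lambda\bar X)$, where $\bar X$ averages $2^lN_0$ samples. For $l\ge0$, put $g_l:=(2-\varepsilon_l)\pi_l-\pi_{l-1}$. By (8), $\mathbb EP_0=g_0$ and $\mathbb EP_l=g_l-g_{l-1}$. The law of large numbers and bounded convergence give $g_l\to\mathrm{sm}(z-\lambda\mu)$.

**Part 3.** We have

$$\sum_lp_l2^l\le1+\sum_{l\ge1}\varepsilon_{l-1}2^l=1+\frac{0.02}{1-2^{-1/2}}<1.1.$$

**Part 1.** The entries of $P_l$ sum to $p_l$, so only nonnegativity needs proof. Fix the $N=N_l$ vectors, with mean $\bar X$, and fix a coordinate $i$. Put $w:=A_1$ and $\tau:=\lambda/\sqrt N\le2^{-l/2}/40$.

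Let $S$ be a uniform subset of size $N/q$, with $q\in\{2,4\}$, and let $\xi:=-\lambda(\bar X_S-\bar X)$. All expectations below are over $S$. The vector $\xi$ has mean zero and covariance

$$\lambda^2\Big(\frac qN-\frac1N\Big)\Sigma=(q-1)\tau^2\Sigma,\tag{9}$$

where $\Sigma$ is the sample covariance of the $N$ vectors, with divisor $N-1$. Define

$$D_j:=\xi_j-\xi_i,\qquad\bar D:=\sum_jw_jD_j,\qquad W(u):=\sum_jw_je^{uD_j},\qquad\phi:=1/W.$$

Then $A_{q,i}/w_i=\mathbb E\phi(1)$. We expand $\phi$ at $u=0$.

*Terms up to second order.* We have $\phi(0)=1$ and $\mathbb E\phi'(0)=-\mathbb E\bar D=0$. The second derivative $\phi''(0)=2\bar D^2-\sum_jw_jD_j^2$ is a quadratic form in $\xi$. By (9), $\frac12\mathbb E\phi''(0)=(q-1)Q$ for a number $Q$ that does not depend on $q$.

*Moment bounds.* Suppose $G$ is the centered mean of $r$ draws without replacement from numbers in an interval of length $\Delta$. Then $\mathbb Ee^{aG}\le e^{a^2\Delta^2/(8r)}$ for all real $a$ [15]. We apply this with $r\ge N/4$, and with $\Delta=2\lambda$ and $\Delta=6\lambda$ respectively, to get

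$$\mathbb Ee^{aD_j}\le e^{2a^2\tau^2},\qquad\mathbb Ee^{a(D_j-2\bar D)}\le e^{18a^2\tau^2}.$$

The first bound gives $\mathbb ED_j^2\le4\tau^2$ and $\mathbb ED_j^6\le2\cdot3!\,(8\tau^2)^3=6144\tau^6$. Since $|\phi''(0)|\le\sum_jw_jD_j^2$, it follows that $|Q|\le2\tau^2$.

*Remainder.* Let $\kappa_r$ be the $r$-th moment of $D_j$ when $j$ has probability $w_je^{uD_j}/W(u)$. Differentiation gives

$$\phi'''=\frac{-\kappa_3+6\kappa_1\kappa_2-6\kappa_1^3}{W}.$$

Each of $|\kappa_3|$, $|\kappa_1\kappa_2|$ and $|\kappa_1|^3$ is at most the third absolute moment. Also $W(u)\ge e^{u\bar D}$ by Jensen's inequality. Hence

$$|\phi'''(u)|\le13\sum_jw_j|D_j|^3e^{u(D_j-2\bar D)}.$$

For $u\in[0,1]$, Cauchy–Schwarz yields $\mathbb E|\phi'''(u)|\le13\sqrt{6144}\,\tau^3e^{36\tau^2}\le1080\tau^3$. Taylor's formula with integral remainder now gives

$$\big|A_{q,i}/w_i-1-(q-1)Q\big|\le180\tau^3.\tag{10}$$

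*Conclusion.* By (10) and $\tau\le1/40$, we have $0.99w\le A_2\le1.01w$. Thus $P_0\ge0$.

For $l\ge1$, the terms in $Q$ cancel in $2A_1-3A_2+A_4$. So this vector is at least $-720\tau^3w\ge-1.2\varepsilon_lw$. Therefore

$$P_l=(2A_1-3A_2+A_4)+\varepsilon_{l-1}A_2-\varepsilon_lA_1\ge\big(-1.2+0.99\cdot2^{3/2}-1\big)\varepsilon_lw\ge0.\qquad∎$$

## C Proof of Theorem 1

**(a)** On a fixed input, $\hat L$ and the slot contents in each round are deterministic. Given the level, the probe values in round $t$ are therefore i.i.d. with mean $\mu_t$. The condition on $\eta$ gives $1600\lambda^2\le4M=N_0$. By Lemma 2 and (7), the law of $I_t$ is $\sum_l\mathbb EP_l=w_t$.

If worker $m$ observes $T_m$ losses, each of its slots changes at most $2T_m/h+1$ times. A probe has a uniform worker, so it costs at most $2+2T/(Mh)$ messages in expectation, including registration. The expected number of probes is at most $4.4M$. Adding the $T/h$ uploads gives the bound.

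**(b)** Given the past and $\ell_t$, the fresh probes are i.i.d. with mean $\mu_t$. Lemma 1 and (7) give the law of $I_t$. Since $\lambda\le1$, the probes cost at most $2\lambda e^\lambda\le12\eta Mh$ messages per round in expectation.

In both cases $\mathbb E\ell_{t,I_t}=\mathbb E\langle w_t,\ell_t\rangle$, and (3) bounds the regret. ∎

## D Proof of Theorem 2: upper bounds

**The label-efficient term.** We recall the argument of [3], which applies to all three adversaries. The active worker forwards its loss with probability $p=C/T$. Let $\tilde\ell_t=\ell_t/p$ if it does so, and $\tilde\ell_t=0$ otherwise. The server runs Hedge on $\tilde\ell_t$, with weights $\tilde w_t$ and cumulative losses $\tilde L_t$.

For nonnegative losses, the regret of Hedge is at most $\ln n/\eta+\frac\eta2\sum_{t,i}\tilde w_{t,i}\tilde\ell_{t,i}^2$. Taking expectations and tuning $\eta$ gives

$$\mathbb E\sum_t\ell_{t,I_t}\le\mathbb E\min_i\tilde L_{T,i}+\sqrt{2T\ln n/p}.$$

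For $0\le a\le p$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{a(\tilde L_{T,i}-L_{T,i})}\le e^{a^2T/p}$. Take $a=\sqrt{p\ln n/T}$, which is at most $p$ because $C\ge\ln n$. Then $\mathbb E\max_i(\tilde L_{T,i}-L_{T,i})\le2\sqrt{T\ln n/p}$. The regret is thus at most $4T\sqrt{\ln n/C}$.

**The LAQH terms.** For any $\bar\eta>0$, the choice $\eta=\min\{\bar\eta,\sqrt{8\ln n/T}\}$ makes the right side of (3) at most $\sqrt{T\ln n/2}+\ln n/\bar\eta$.

For (4a), suppose first that $C\ge18M$. Use Algorithm 1 with $h=\lceil20T/C\rceil$ and $\bar\eta=1/(40\sqrt Mh)$. It meets the budget, and $\ln n/\bar\eta\le840\sqrt MT\ln n/C$. If $C<18M$, then $\sqrt MT\ln n/C\gtrsim T\sqrt{\ln n/C}$, so the label-efficient bound suffices.

For (4b), use Algorithm 2 with $h=\lceil2T/C\rceil$ and $\bar\eta=C/(24MhT)$. It meets the budget, and $\ln n/\bar\eta\le72MT^2\ln n/C^2$. ∎

## E Proof of Theorem 2: lower bounds

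Fix a protocol with budget $C$ and worst-case expected regret $R$. Both guarantees extend to randomized adversaries by averaging. We treat all coins as public. An exchange of messages is a finite sequence of stages, and in each stage a node decides what to send from its own view. In particular, silence may carry information.

### E.1 Reduction and parameters

Let $d:=\lfloor\log_2n\rfloor$. Label the experts by vectors in $\{\pm1\}^d$, using every label at least once. Split the horizon into $d$ equal *periods*, and give any leftover rounds zero loss.

In round $t$ of period $c$, the adversary picks $y_t\in[-1,1]$, and an expert with label $a$ loses $(1-a_cy_t)/2$. Let $x_t$ be the $c$-th entry of the label of $I_t$, and let $Y_c$ be the sum of $y_t$ over period $c$. Then

$$2R\ge\sum_c\mathbb E|Y_c|-\sum_t\mathbb E[x_ty_t].\tag{11}$$

For independent uniform signs $y_t$, the last sum vanishes. Moreover, $\mathbb E|Y_c|\ge(\mathbb EY_c^2)^{3/2}/(\mathbb EY_c^4)^{1/2}\ge\sqrt{\lfloor T/d\rfloor/3}$. So in all three settings

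$$R\gtrsim\sqrt{dT}.\tag{12}$$

Let $s\ge1$ be the largest integer with $k:=2s^2\le\min\{M,2C/d\}$, and put

$$\delta:=\frac1s,\qquad K:=\Big\lceil\frac{3072\,C}{dk}\Big\rceil,\qquad B:=\Big\lfloor\frac T{dK}\Big\rfloor,\qquad H:=\frac{\delta T}{dK}.$$

Then $k\asymp\min\{M,C/d\}$, $K\ge1536$, $K\asymp C/(dk)$ and $H\asymp\sqrt k\,T/C$. Consequently,

$$dH\asymp\min\Big\{\frac{\sqrt M\,Td}C,\ T\sqrt{\frac dC}\Big\},\qquad d\sqrt KH\asymp T\sqrt{\frac dC},\qquad dH^2\asymp\min\Big\{\frac{MT^2d}{C^2},\ \frac{T^2}C\Big\}.$$

Also $T^2/C\ge T\sqrt{d/C}$, because $d\le C\le T$. In view of (12), it suffices to prove

$$R\gtrsim dH\ \ \text{(oblivious)},\qquad R\gtrsim d\min\{H^2,\sqrt KH\}\ \ \text{(adaptive)},\qquad R\gtrsim d\sqrt KH\ \ \text{(rushing)}.\tag{13}$$

If $B=0$, then $d\sqrt KH\le T/\sqrt K\le\sqrt{dT}$, and (12) already gives all three bounds. We therefore assume $B\ge1$, so that $\delta B\ge H/2$. Each period now consists of $K$ *blocks* of $B$ rounds.

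### E.2 One block

A block has a drift $\theta\in\{-\delta,0,\delta\}$. Given $\theta$, draw $\sigma$ uniformly from the vectors in $\{\pm1\}^k$ with mean $\theta$. Such vectors exist, since they have $s^2$ or $s^2\pm s$ positive entries. The active workers $m_t$ are independent and uniform in $[k]$.

Let $\omega$ collect the history before the block, together with the protocol's coins and the active workers within it. In each application of Lemma 3 below, $\omega$ has the same law for all three drifts and is independent of $\sigma$.

We introduce an *observer* who knows the history and learns the rest of $\omega$ as it unfolds, but who initially knows no sign. In every construction below, $y_t$ is a function of $\sigma_{m_t}$ and of what the observer knows.

Before each stage of communication, the observer goes through the unopened workers in order. It *opens* worker $j$, learning $\sigma_j$, if $j$ would send a message in that stage for at least one of the two values of $\sigma_j$. By induction, the observer can compute every message and every prediction.

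Let $\zeta_1,\dots,\zeta_k$ be the signs in order of opening, followed by the unopened signs in order of index. For fixed $\omega$, each index is determined by the signs seen before it. Hence $\zeta$ is distributed as a sample without replacement, independently of $\omega$, and

$$\Pr(\zeta_{j+1}=1\mid\omega,\theta,\zeta_1,\dots,\zeta_j)=\frac12+\frac{k\theta-(\zeta_1+\dots+\zeta_j)}{2(k-j)}.\tag{14}$$

Put $J:=\lfloor k/128\rfloor$, and let $\Pi_\theta$ be the law of $Z:=(\zeta_1,\dots,\zeta_J)$. The block *overflows* when the observer is about to open a $(J+1)$-th worker. The event of overflow, and all predictions made before overflow, are functions of $(\omega,Z)$. Define

$$\gamma:=\mathbb E_\omega\sum_Z\mathbb 1[\text{no overflow}]\min\{\Pi_\delta(Z),\Pi_{-\delta}(Z)\}.$$

**Lemma 3.** *(i) If the block has $\Gamma$ messages in expectation when $\theta=0$, then $\gamma\ge\frac34-384\,\Gamma/k$.*

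*(ii) For any prior on $\theta$, the posterior means $\beta_j:=\mathbb E[\theta\mid\zeta_1,\dots,\zeta_j]$ satisfy $\sum_{j<J}\mathbb E|\beta_{j+1}-\beta_j|\le\frac43J\,\mathbb E\theta^2$.*

*Proof.* (i) Let $j\le J$. For $\theta=0$, the probability in (14) lies in $[\frac13,\frac23]$. Changing $\theta$ to $\pm\delta$ moves it by at most $\frac23\delta$. Bounding each conditional Kullback–Leibler divergence by the $\chi^2$ divergence gives $\mathrm{KL}(\Pi_{\pm\delta}\|\Pi_0)\le2J\delta^2=4J/k$. By Pinsker's inequality, both total variation distances are at most $\frac18$. Hence

$$\gamma\ge\tfrac34-\Pr(\text{overflow}\mid\theta=0).$$

At each opening, at least one value of the sign makes that worker send. When $\theta=0$, each of the first $J+1$ openings therefore produces a message with conditional probability at least $\frac13$. These messages come from distinct workers. Thus $\Gamma\ge\frac{J+1}3\Pr(\text{overflow}\mid\theta=0)$, and $J+1\ge k/128$ gives the claim.

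(ii) Condition on $\zeta_1,\dots,\zeta_j$. By (14),

$$\mathbb E|\beta_{j+1}-\beta_j|=\sum_{a=\pm1}\big|\mathbb E\big[(\theta-\beta_j)\mathbb 1[\zeta_{j+1}=a]\big]\big|=\frac k{k-j}\operatorname{Var}\theta.$$

Now remove the conditioning, use $k/(k-j)\le\frac43$, and sum over $j$. ∎

Write $\gamma_b$ and $\Gamma_b$ for the quantities of block $b$. In both constructions below, $\sum_b\Gamma_b\le2C$. Lemma 3 and the choice of $K$ then give

$$\sum_b\gamma_b\ge\tfrac34dK-768\,C/k\ge\tfrac12dK.\tag{15}$$

### E.3 Oblivious adversary

Let $y_t=\sigma_{m_t}$, and draw the periods independently. With probability $\frac12$ a period is *quiet*, meaning that all its drifts are zero. Otherwise one uniformly chosen block is *special* and has drift $\pm\delta$ with a uniform sign, while the other blocks have drift zero.

The history before block $b$ has the same law whether its period is quiet or $b$ is special. Define $\gamma_b$ and $\Gamma_b$ with this law. Each period is quiet with probability $\frac12$, so $\sum_b\Gamma_b\le2C$.

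The worker $m_t$ is independent of $x_t$ and of all signs. So $y_t$ may be replaced by the drift of its block in $\mathbb E[x_ty_t]$. In particular, a quiet period contributes a nonnegative amount to (11).

Now condition on block $b$ of period $c$ being special, with drift $\theta$. Using $|Y_c|\ge\operatorname{sgn}(\theta)Y_c$ and the same replacement, the period contributes at least

$$\sum_{t\in b}\mathbb E[(\operatorname{sgn}\theta-x_t)\theta]=2\delta\sum_{t\in b}\Pr(x_t\ne\operatorname{sgn}\theta)\ge\delta B\gamma_b.$$

The last step holds because, without overflow, $x_t$ is a function of $(\omega,Z)$ and is wrong for one of the two drifts.

Each block is special with probability $1/(2K)$. By (15), $2R\ge d\delta B/4\ge dH/8$. This is the first bound in (13).

### E.4 Adaptive and rushing adversaries

Fix $F\in[4,K/2]$ and put $f:=F/K$. Independently in each block, let $\theta=0$ with probability $1-f$, and let $\theta=\pm\delta$ with probability $f/2$ each. Since $f\le\frac12$, we again have $\sum_b\Gamma_b\le2C$.

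The adversary sees all earlier coins, so it can run the observer. Call round $t$ *live* if its block has not overflowed when the adversary fixes $\ell_t$. Let $j_t$ be the number of workers opened at that moment. The adversary sets

$$y_t=\tfrac12(\sigma_{m_t}-\beta_{j_t})\ \text{ in live rounds},\qquad y_t=0\ \text{ otherwise}.$$

**1) The server's gain.** Averaging over $m_t$ gives

$$\mathbb E[x_ty_t]=\tfrac12\mathbb E\big[x_t(\theta-\beta_{j_t})\mathbb 1[t\text{ live}]\big].$$

Let $j_t'$ be the number of workers opened before the prediction. Fix $\omega$, and consider the event that $j_t'=j$ and no overflow precedes the prediction. This event is determined by $\zeta_1,\dots,\zeta_j$, and on it so are $x_t$ and $j_t$. On this event we may therefore replace $\theta$ by $\beta_j$. Such rounds contribute at most $\frac12|\beta_{j_t'}-\beta_{j_t}|$.

In at most one live round of the block, overflow occurs in step 2. For that round, set $j_t':=J$ and use $|\theta-\beta_{j_t}|\le|\theta-\beta_J|+|\beta_J-\beta_{j_t}|$.

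The intervals $(j_t,j_t']$ are disjoint, and $\mathbb E|\theta-\beta_J|\le2\mathbb E|\theta|=2f\delta$. By Lemma 3(ii),

$$\sum_{t\in b}\mathbb E[x_ty_t]\le\tfrac12\big(\tfrac43Jf\delta^2+2f\delta\big)\le2f.\tag{16}$$

For a rushing adversary, $j_t'=j_t$ in every live round and there is no exceptional round. The gain is then zero.

**2) The best expert's gain.** Let $G_b:=\frac12\sum_{t\in b\text{ live}}(\theta-\beta_{j_t})$ and $\nu:=f\delta^2B^2/4$.

For fixed $\omega$, the event that $t$ is live and $j_t=j$ is determined by $\zeta_1,\dots,\zeta_j$. So, given the earlier blocks, $(\theta-\beta_{j_t})\mathbb 1[t\text{ live}]$ has mean zero and second moment at most $f\delta^2$. By Minkowski's inequality, the $G_b$ are martingale differences with conditional variance at most $\nu$. Also $|G_b|\le\delta B$.

Without overflow, $G_b=\frac12(B\theta-\alpha)$ for some function $\alpha$ of $(\omega,Z)$. Since $(B\delta-\alpha)^2+(B\delta+\alpha)^2\ge2B^2\delta^2$, we obtain $\mathbb EG_b^2\ge\nu\gamma_b$.

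Let $S_c$ be the sum of $G_b$ over period $c$, and put $V:=K\nu=F\delta^2B^2/4$. Orthogonality and (15) give

$$\sum_c\mathbb ES_c^2\ge dV/2.$$

Since $F\ge4$, we have $|G_b|\le\sqrt V$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ then yields $\mathbb Ee^{\pm S_c/\sqrt V}\le e$. With $x^4\le24(\cosh x-1)$, this gives $\mathbb ES_c^4\le42V^2$.

For every $a>0$ we have $|x|\ge x^2/a-x^4/a^3$. Taking $a=16\sqrt V$,

$$\sum_c\mathbb E|S_c|\ge d\sqrt V\Big(\frac1{32}-\frac{42}{4096}\Big)\ge\frac{d\sqrt V}{50}\ge\frac{d\sqrt FH}{200}.\tag{17}$$

Finally, $Y_c-S_c=\frac12\sum_{t\text{ live}}(\sigma_{m_t}-\theta)$ is a sum of at most $T/d$ martingale differences, each of variance at most $\frac14$. Hence $\mathbb E|Y_c-S_c|\le\frac12\sqrt{T/d}$.

**3) Conclusion.** Combining these estimates with (11),

$$2R+\tfrac12\sqrt{dT}\ge\frac{d\sqrt FH}{200}-2dF,\tag{18}$$

and the term $2dF$ is absent for a rushing adversary. By (12), the left side of (18) is $O(R)$.

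For a rushing adversary, take $F=K/2$. This gives $R\gtrsim d\sqrt KH$.

For an adaptive adversary with $H\ge1600$, take $F=\min\{K/2,(H/800)^2\}$. The right side of (18) is then at least $d\sqrt FH/400\gtrsim d\min\{H^2,\sqrt KH\}$. If $H<1600$, then $dH^2=O(d)=O(\sqrt{dT})$, and (12) suffices.

This proves (13), and with it Theorem 2. ∎
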